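# Sharp bounds on the generalization error of convex combinations of classifiers: the weights and the margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classifiers $f=\sum_j\lambda_jh_j$ built from a uniformly bounded base class whose uniform $L_2$-covering numbers are $O(u^{-V})$. Koltchinskii, Panchenko and Lozano bounded their generalization error in terms of the margins and an approximate dimension of $f$. We find the optimal form of this bound. For every $V>0$, every sequence of weights, every sample size and every margin below a constant, the worst-case generalization error is given by an explicit formula, up to factors that depend only on the covering condition. The formula improves the power of the sample size in the earlier bound, and it changes form at $V=2$.

*AMS subject classification:* primary 62G05, secondary 68Q32, 41A46.

*Keywords and phrases:* generalization error, combined classifier, margin, approximate dimension, metric entropy, lower bounds.

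## 1. Introduction

Suppose that an instance $X$ in a measurable space $S$ carries a label $Y\in\{-1,1\}$, and that $n$ independent copies of $(X,Y)$ are observed. Write $P$ for the law of $(X,Y)$ and $P_n$ for the empirical measure. A function $f:S\to\mathbb R$ predicts the label by its sign. Its margin at $(x,y)$ is $yf(x)$, and its generalization error is $P\{yf(x)\le0\}$. Voting methods such as boosting and bagging select $f=\sum_j\lambda_jh_j$, $\sum_j|\lambda_j|\le1$, from the symmetric convex hull $\mathrm{conv}(\mathcal H)$ of a base class $\mathcal H$.

We assume throughout that the functions in $\mathcal H$ take values in $[-1,1]$ and that, for all finitely supported probability measures $\mu$,
$$N(\mathcal H,L_2(\mu),u)\le Ku^{-V},\qquad 0<u\le1,\tag{1.1}$$
where $N$ denotes the covering number. VC-subgraph classes satisfy this condition. Put $\alpha:=2V/(V+2)$.

The margin bound of Schapire, Freund, Bartlett and Lee [24] (see also Bartlett [3]) adds to $P_n\{yf(x)\le\delta\}$ a term of order $1/(\delta\sqrt n)$, up to logarithms. Koltchinskii and Panchenko [14] reduced this term to $(\delta^{-\alpha}/n)^{2/(2+\alpha)}$, allowing a constant factor in front of the empirical term. Koltchinskii, Panchenko and Lozano [16] then brought in the weights. Let $d=d(f;\Delta)$ be the number of terms that must be removed from $f$ to leave total weight at most $\Delta$. Their main result, Theorem 3 of [16], has the complexity term
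$$\varepsilon_n^*(f;\delta)=\inf_{\Delta:\,d\le n}\Big[\frac dn\log\frac{ne^2}{d\delta}+\Big(\frac{(\Delta/\delta)^\alpha}{n}\Big)^{2/(2+\alpha)}\Big]\vee\frac{2\log n}{n}.\tag{1.2}$$
Koltchinskii and Panchenko [15] later obtained another sparsity bound, with a complexity term of order
$$\inf_\Delta\Big[d+\frac{\Delta^2}{\delta^2}\log n\Big]\frac{\log(n/\delta)}n .\tag{1.3}$$
Neither expression dominates the other.

Much of the subsequent work concerns bounds that ignore the weights. Larsen and Schalburg [17] obtained a tight bound for finite binary base classes; for lower bounds see [9]. For binary classes of VC-dimension $v$, Høgsgaard [11], improving on [12], showed that zero empirical margin error implies an error of order $v\log(n\delta^2/v)/(n\delta^2)$. The matching lower bounds need $v$ to grow as $\delta\to0$. For a fixed class, the shattering dimension of the hull is only $O(\delta^{-\alpha})$; see [1, 6].

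In this paper we determine the best possible complexity term under (1.1), separately for each sequence of weights. It is at most a constant times each of (1.2) and (1.3), and is often smaller by a power of $n$ or of $\delta$. Its logarithmic factors are also exact.

Section 2 contains the statements and some examples. The upper bounds are proved in Section 3. In Section 4 we construct classification problems in which they are attained.

## 2. Empirical margins and the decay of the weights: main results

As in [16], we absorb the label into the instance and write $f$ for the function $(x,y)\mapsto yf(x)$. This preserves (1.1). We leave aside questions of measurability; the reader may take $\mathcal H$ countable. The letters $C,c$ denote positive constants that depend only on $K,V$ and may change from line to line.

Consider finite or infinite sums $f=\sum_j\lambda_jh_j$ with $h_j\in\mathcal H$, $|\lambda_1|\ge|\lambda_2|\ge\dots$ and $\sum_j|\lambda_j|\le1$. Repetitions among the $h_j$ are allowed. Put $\Delta_j:=\sum_{i\ge j}|\lambda_i|$. For $\delta>0$ and $L\ge1$, define
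$$D(\lambda;\delta,L):=1+\sum_{j\ge1}\log_+\frac{\Delta_j\sqrt{L\wedge j}}{\delta\,j^{1/\alpha}},\qquad s(\lambda;\delta):=\sum_{j\ge1}\Big(1\wedge\frac{|\lambda_j|}\delta\Big),$$
and
$$\Gamma(\lambda;\delta,L):=\begin{cases}D(\lambda;\delta,L),&V<2,\\ D(\lambda;\delta,L)+L\,s(\lambda;\delta),&V\ge2.\end{cases}$$
The function $\Gamma$ is continuous and nondecreasing in $L$. Let $\varepsilon_n(\lambda;\delta)$ be the solution in $(0,1]$ of the equation
$$n\varepsilon=\Gamma\big(\lambda;\delta,\log(e/\varepsilon)\big).\tag{2.1}$$
If there is no solution, set $\varepsilon_n(\lambda;\delta):=1$. In that case the right side of (2.1) exceeds the left. Note that always $\varepsilon_n\ge1/n$.

**Theorem 1.** *Suppose that (1.1) holds. For every $t>0$, with probability at least $1-e^{-t}$, all sums $f=\sum_j\lambda_jh_j$ and all $\delta>0$ satisfy*
$$P\{f\le\delta/4\}\le C\Big(P_n\{f<\delta\}+\varepsilon_n(\lambda;\delta)+\frac tn\Big).\tag{2.2}$$
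*If $V\ne2$, then on the same event, with $\bar\varepsilon:=\varepsilon_n(\lambda;\delta)+t/n$,*
$$P\{f\le\delta/4\}\le P_n\{f<\delta\}+C\sqrt{P_n\{f<\delta\}\,\bar\varepsilon}+C\bar\varepsilon.\tag{2.3}$$

In terms of approximate dimensions, this gives the following.

**Corollary 1.** *If $\delta\le1$ and $\Delta_{d+1}\le\Delta$, then*
$$\Gamma(\lambda;\delta,L)\le1+d\log\frac1\delta+\frac1\alpha\Big(\frac\Delta\delta\Big)^\alpha L^{\alpha/2}+I_{\{V\ge2\}}\Big(d+\frac\Delta\delta\Big)L.\tag{2.4}$$
*In particular, $\varepsilon_n(\lambda;\delta)\le C\varepsilon_n^*(f;\delta)$ for $n\ge2$.*

Thus the exponent $2/(2+\alpha)$ in (1.2) is replaced by $1$, up to logarithmic factors. Taking $L=\log(en)$ in (2.4) also recovers (1.3) for proper convex combinations. In the examples below, $\delta\le1/2$, $\varepsilon_n<1$ and $L=\log(e/\varepsilon_n)$.

**Example 1.** For arbitrary weights,
$$n\varepsilon_n\le C\begin{cases}\min\{\delta^{-\alpha}L^{\alpha/2},\ \delta^{-V}\},&V<2,\\ \delta^{-\alpha}L^{\alpha/2}+\delta^{-1}L,&V\ge2.\end{cases}$$

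**Example 2.** Let $|\lambda_j|\asymp j^{-\beta}$ with $\beta>1$, and put $r:=(\beta-1+1/\alpha)^{-1}$. Then
$$n\varepsilon_n\asymp\begin{cases}\min\{\delta^{-r}L^{r/2},\ \delta^{-1/(\beta-1+1/V)}\},&V<2,\\ \delta^{-r}L^{r/2}+\delta^{-1/\beta}L,&V\ge2.\end{cases}$$
Up to logarithms, (1.2) gives $(\delta^{-r}/n)^{2/(2+r)}$, which has a worse power of $n$. The bound (1.3) gives $\delta^{-2/(2\beta-1)}/n$, which has a worse power of $\delta$.

**Example 3.** For exponentially decreasing weights, $n\varepsilon_n\asymp\log^2(1/\delta)+I_{\{V\ge2\}}L\log(1/\delta)$. The corresponding quantity in [15, 16] is $\log^2(n/\delta)$.

Theorem 1 rests on an entropy bound in $L_p$, with $p$ of order $L$. For $\delta\in(0,1)$ and $L,G\ge1$, let $\mathcal F(\delta,L,G)$ consist of the sums $\sum_j\lambda_jh_j$ with $\Delta_1=1$ and $\Gamma(\lambda;\delta,L)\le G$.

**Theorem 2.** *Let $Q$ be a probability measure on a set $\mathcal X\subset S$ of at most $Ge^L$ points. There is a set $\mathcal G$ of at most $e^{CG}$ functions on $\mathcal X$ such that, for every $f\in\mathcal F(\delta,L,G)$, the following holds.*

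*(i) If $V\ne2$, then $\|f-g\|_{L_{2L}(Q)}\le C\delta$ for some $g\in\mathcal G$.*

*(ii) If $V=2$, then $\|f-\tilde f\|_{L_2(Q)}\le C\delta e^{-L}$ for some $\tilde f\in\mathcal G+(G\delta/L)\,\mathrm{conv}(\mathcal H)$.*

Our last theorem shows that $\varepsilon_n(\lambda;\delta)$ cannot be improved for any sequence of weights.

**Theorem 3.** *There is a numerical constant $K$ such that for every $V>0$ there exist $c,\delta_0>0$ with the following property. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\sum_j\lambda_j=1$, $0<\delta\le\delta_0$ and $n\ge1$. Then there are a finite probability space $(S,P)$ and a class $\mathcal H$ satisfying (1.1) such that, with probability at least $1/2$, some $f=\sum_j\lambda_jh_j$ satisfies*
$$P_n\{f\le\delta\}=0\qquad\text{and}\qquad P\{f\le0\}\ge c\,\varepsilon_n(\lambda;\delta).$$

These results have three limitations. We do not track the dependence of the constants on $K$ and $V$, whereas the bounds of [11, 12, 17] are explicit in the size of the base class. The classes in Theorem 3 are real-valued and depend on $\lambda,\delta,n$, so a particular base class may admit a smaller bound. Finally, [16] also allows an unbounded square integrable envelope, a case we do not treat.

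## 3. Proofs of the upper bounds

Replacing $\mathcal H$ by $\mathcal H\cup(-\mathcal H)$, we may assume that $\lambda_j\ge0$. We use two consequences of (1.1). First, for every $\mathcal D\subset\mathcal H$, every $\mu$ and every $M\ge1$, there is a map $\pi:\mathcal D\to\mathcal D$ with at most $M$ values such that
$$\|h-\pi h\|_{L_2(\mu)}\le CM^{-1/V},\qquad h\in\mathcal D.\tag{3.1}$$
Second, by [2] and [26, Theorem 2.6.9],
$$\log N(\mathrm{conv}(\mathcal H),L_2(\mu),u)\le Cu^{-\alpha},\qquad u>0.\tag{3.2}$$

We count objects by describing them. An object *costs $b$ bits* if it is specified by a word of length at most $b$ in a prefix code. The code may depend on $\mathcal H,Q,\delta,L,G$ and on the objects already described, but not otherwise on $f$. If every $f$ is assigned an object of total cost $CG$, then at most $e^{CG}$ objects occur.

We begin with some properties of $D$. Write $\rho(j):=j^{-1/\alpha}\sqrt{L\wedge j}$. Since $1/\alpha=1/2+1/V$,
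$$(j/i)^{1/V}\le\rho(i)/\rho(j)\le(j/i)^{1/\alpha},\qquad i\le j.\tag{3.3}$$

**Lemma 1.** *Let $D=D(\lambda;\delta,L)$ and $\tau_k:=\delta/(k\rho(k))$. Let $k_*$ be the least $k\ge1$ with $\Delta_k\rho(k)\le\delta$.*

*(a) We have $k_*\le CD$. Halving $\delta$ multiplies each of $D$ and $\Gamma$ by at most $C$.*

*(b) For $k\ge k_*$, $\ \sum_j\log(1+\lambda_j/\tau_k)\le C(k+D)$.*

*(c) $D\le Ck_*+\sum_{j\le k_*}\log(1+\lambda_j/\tau_{k_*})$.*

**Proof.** (a) By (3.3), each term of $D$ with $j\le(k_*-1)/2$ is at least $(\log2)/V$. Also $\Delta_j\rho(j)\le\delta/2$ for $j\ge2^Vk_*$. So halving $\delta$ adds at most $2^Vk_*\log2$ to $D$. It at most doubles $s$.

(b) The terms with $j\ge k$ contribute at most $\Delta_k/\tau_k\le k$. For $j<k$ and $i=\lceil j/2\rceil$ we have $\lambda_j\le2\Delta_i/j$, so
$$\log(1+\lambda_j/\tau_k)\le\log(4k/j)+\log_+(\Delta_i\rho(i)/\delta).$$
Sum over $j<k$.

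(c) For $j<k_*$ we have $\Delta_j\le k_*(\lambda_j+\tau_{k_*})$. Hence $\Delta_j\rho(j)/\delta\le(1+\lambda_j/\tau_{k_*})(k_*/j)^{1/\alpha}$. Take logarithms and sum. ∎

By (a), $\mathcal F(\delta,L,G)\subset\mathcal F(\theta\delta,L,C_\theta G)$ for each fixed $\theta\in(0,1)$. So the constant in the approximation errors of Theorem 2 can be made as small as we like, if $G$ is multiplied by a constant in its conclusion.

We first deduce Theorem 1 from Theorem 2. For $V=2$ we need one more lemma. Its proof is a boosting argument with capped weights, in the spirit of [7].

**Lemma 2.** *Let $V=2$, $1\le G\le n$, $L=\log(en/G)$, and let $Q$ be the empirical measure of $2n$ points. There is a family $\mathcal W$ of at most $e^{CG}$ functions with values in $[0,1]$ with the following property. If $f\in\mathcal F(\delta,L,G)$ and $Q\{f\le\delta/2\}\ge1000G/n$, then some $w\in\mathcal W$ satisfies*
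$$Qw\ge\tfrac1{50}Q\{f\le\delta/2\},\qquad Q(wI_{\{f>\delta\}})\le\tfrac18Qw.$$

**Proof.** Put $a:=G/L$. If the class is nonempty, then $a\ge s(\lambda;\delta)\ge1$. By Theorem 2 and Chebyshev's inequality, there are a function $g$ costing $CG$ bits and a function $\tilde f\in\mathcal C:=g+Ca\delta\,\mathrm{conv}(\mathcal H)$ such that $Q\{|f-\tilde f|>\delta/8\}\le G/n$. Let $T:=\{\tilde f\le5\delta/8\}$, and let $Q_T$ be $Q$ conditioned on $T$. Then $Q(T)\ge0.999\,Q\{f\le\delta/2\}$.

Put $\psi(y):=1\wedge(8|y|/\delta)$ and $\eta:=10^{-3}$. By (3.2), the uniform $L_2$-entropy of $\mathcal C$ at radius $u\delta$ is at most $Ca/u$. Draw $m$ independent points from $Q_T$, with empirical measure $\mu$. Symmetrization and Dudley's entropy bound give
$$\mathbb E\sup_{f'\in\mathcal C}|(Q_T-\mu)\psi(f'-\tilde f)|\le C\sqrt{a/m}.$$
For $m=\lceil Ca\rceil$ we can therefore fix $\mu$ with the supremum at most $\eta$. It costs at most $C\log\binom{2n+m}m\le CG$ bits, since $n/a\le Le^L$.

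Set $w_0:=1$ and $J:=\lceil3L\rceil$. For $i=0,\dots,2J-1$, let $\mu_i$ have density $w_i/Qw_i$ with respect to $Q$. From a fixed net of $\mathcal C$ in $L_2((\mu+\mu_i)/2)$, choose $f_i$ with $(\mu+\mu_i)\psi(f_i-\tilde f)\le\eta$. This costs $Ca$ bits. The set $Y_i:=\{f_i\le3\delta/4\}$ satisfies
$$Q_T(Y_i^c)\le2\eta,\qquad\mu_i\big(Y_i\cap\{\tilde f>7\delta/8\}\big)\le\eta.\tag{3.4}$$
Put $w_{i+1}:=1\wedge2w_i$ on $Y_i$ and $w_{i+1}:=w_i/2$ elsewhere. The whole sequence costs $CG$ bits.

We claim that, for some $i$, the function $w:=w_iI_{Y_i}$ satisfies
$$Qw\ge\max\{Qw_i/10,\ Q(T)/40\}.\tag{3.5}$$
Otherwise $Qw_{i+1}\le0.7\,Qw_i+Q(T)/20$ for all $i$. For $i\ge J$ this gives
$$Qw_i\le e^{-L}+Q(T)/6<Q(T)/2.$$
On the other hand, at a fixed point $x$ the weight is doubled no more often than it is halved. So the number of $i<2J$ with $w_i(x)<1$ is at most twice the number with $x\notin Y_i$. By (3.4), $\sum_{i<2J}Q_T\{w_i<1\}\le8\eta J$. Hence $Qw_i\ge(1-8\eta)Q(T)$ for some $i\in[J,2J)$, a contradiction.

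For $w$ as in (3.5) we have $Qw\ge Q\{f\le\delta/2\}/50\ge20G/n$, and
$$Q(wI_{\{f>\delta\}})\le\eta\,Qw_i+G/n\le Qw/8.\qquad∎$$

**Proof of Theorem 1.** Fix $\delta\in(0,1)$ and an integer $G\in[1,n]$, and let $L:=\log(en/G)$. For a given $f$, write $u:=P\{f\le\delta/2\}$ and $z:=\sqrt{uG/n}$. Let $A$ be a large constant. Let $E(\delta,G)$ be the event that some $f\in\mathcal F(\delta,L,G)$ satisfies

- $u>P_n\{f\le\delta\}+Az$, if $V\ne2$;
- $P_n\{f\le\delta\}\le G/n$ and $u>AG/n$, if $V=2$.

Let $P_n'$ be the empirical measure of a second, independent sample, and let $Q:=(P_n+P_n')/2$. By Chebyshev's inequality, with probability at least $\mathbb P(E(\delta,G))/2$ some such $f$ also satisfies $P_n'\{f\le\delta/2\}\ge u-2z$. We show that then
$$P_n'w-P_nw\ge\Big(\frac{AG}{400n}\Big)^{1/2}(P_n'w+P_nw)^{1/2}>0\tag{3.6}$$
for some $w$ in a family of at most $e^{CG}$ $[0,1]$-valued functions determined by $Q$.

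If $V\ne2$, Theorem 2 and Markov's inequality give $g\in\mathcal G$ with $Q\{|f-g|\ge\delta/4\}\le e^{-2L}\le G/(2n)$. Put $w:=I_{\{g\le3\delta/4\}}$. Since $G/n\le z$, we get $P_n'w\ge u-3z$ and $P_nw\le u-(A-1)z$. The ratio $(a-b)/\sqrt{a+b}$ increases in $a$ and decreases in $b$. Its value at $(P_n'w,P_nw)$ is therefore at least $(A-4)\sqrt{G/(2n)}$, which gives (3.6).

If $V=2$, then $Q\{f\le\delta/2\}\ge AG/(4n)$. Lemma 2 gives $w$ with $Qw\ge AG/(200n)$ and $P_nw\le G/n+Qw/4\le Qw/2$. Hence $P_n'w-P_nw\ge Qw$, and (3.6) follows again.

Now exchange the $i$th points of the two samples with probability $1/2$, independently for each $i$. This leaves $Q$ unchanged. By Hoeffding's inequality, (3.6) has conditional probability at most $e^{-AG/800}$ for each fixed $w$. For large $A$ we conclude that $\mathbb P(E(\delta,G))\le e^{-4G}$.

The class $\mathcal F(2^{-i},L,G)$ is empty unless $i\le2G$, because $D\ge\log(1/\delta)$ when $\Delta_1=1$. So, with probability at least $1-e^{-t}$, none of the events $E(2^{-i},G)$ with $i\ge1$ and $t\le G\le n$ occurs. Assume this, and take any $f$ and $\delta$.

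If $\delta>\Delta_1$, then $P_n\{f<\delta\}=1$ and there is nothing to prove. Otherwise, by homogeneity, we may assume that $\delta\le\Delta_1=1$. Choose $\delta'=2^{-i}\in[\delta/2,\delta)$ and
$$G:=\big\lceil Cn\varepsilon_n(\lambda;\delta)+t+I_{\{V=2\}}\,nP_n\{f<\delta\}\big\rceil,\qquad C\ge2.$$
If $G>n$, the bounds are trivial. If $G\le n$, then $L=\log(en/G)\le\log(e/\varepsilon_n)$, and (2.1) and Lemma 1(a) give $f\in\mathcal F(\delta',L,G)$ for large $C$. Since $E(\delta',G)$ does not occur, we obtain (2.2) for $V=2$. For $V\ne2$ we obtain (2.3) by solving a quadratic inequality in $\sqrt u$, and (2.3) implies (2.2). ∎

**Proof of Corollary 1.** Each of the first $d$ terms in the sum defining $D$ is at most $\log(1/\delta)$. For the other terms, use $\sum_j\log_+(x/j)\le x$ with $x=(\Delta\sqrt L/\delta)^\alpha$. Together with $s\le d+\Delta/\delta$, this proves (2.4).

Let $\varepsilon\le1$ be the value of the expression in (1.2) for a given $\Delta$, and let $L=\log(e/\varepsilon)$. Then $d\log(1/\delta)+(d+1)L\le Cn\varepsilon$ and
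$$(\Delta/\delta)^\alpha L\le n\varepsilon^{1+\alpha/2}L\le Cn\varepsilon .$$
For $V\ge2$ we also have $\Delta/\delta\le1+(\Delta/\delta)^\alpha$. So $\Gamma(\lambda;\delta,L)\le Cn\varepsilon$, and hence $\varepsilon_n\le C\varepsilon$. ∎

To prove Theorem 2 we need several lemmas. From now on all functions are restricted to $\mathcal X$. Applying (3.1) to the uniform measure shows that $\mathcal H$ has a $u$-net in the sup-norm of size at most
$$C\big(\sqrt{|\mathcal X|}/u\big)^V,\qquad0<u\le1.\tag{3.7}$$
Passing to such a net with $u=\delta e^{-L}$, we may assume that $\mathcal H$ is finite. Fix $p\ge2$. To *describe a function within $r$* means to describe a function at $L_p(Q)$-distance at most $r$ from it. Put
$$R_N:=N^{1/2-1/V}\sqrt{p\wedge N}.$$

We use two classical results.

- *The Kiefer–Wolfowitz theorem* [13]. For a space $W$ of functions on $\mathcal X$ of dimension at most $N$, there are a probability measure $\mu$ on $\mathcal X$ and unit-ball vectors $\kappa_x\in L_2(\mu)$ such that $w(x)=\sqrt N\langle w,\kappa_x\rangle_{L_2(\mu)}$ for all $w\in W$, $x\in\mathcal X$.
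- *The dual Sudakov inequality* [22]. For any seminorm $\|\cdot\|$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|Z\|/r)^2)$ balls of radius $r$, where $Z$ is a standard Gaussian vector.

Combining a change of measure with the second result is a method of Bourgain, Lindenstrauss and Milman [4].

**Lemma 3.** *(a) Let $\kappa_x$, $x\in\mathcal X$, be given vectors of norm at most $1$ in a Euclidean space, and let $N\ge1$. Any function $x\mapsto\langle\zeta,\kappa_x\rangle$ with $|\zeta|\le1$ can be described within $C\sqrt{(p\wedge N)/N}$ by $CN$ bits.*

*(b) Let $h_1,\dots,h_N\in\mathcal H$ and $b\ge1$ be given. Any sum $\sum_ja_jh_j$ with $|a_j|\le1$ can be described within $CR_N/b$ by $CN\log(eb)$ bits.*

**Proof.** (a) If $p\ge N$, use the zero function. Otherwise use the dual Sudakov inequality and $\mathbb E\|\langle Z,\kappa_\cdot\rangle\|_{L_p(Q)}\le\sqrt p$.

(b) Rounding the coefficients to multiples of $1/b$ reduces the claim to $b=1$. Let $\mu$ be the Kiefer–Wolfowitz measure of the span of the $h_j$. The sums lie in $N\,\mathrm{conv}(\mathcal H)$. By (3.2), $CN$ bits specify another such sum at $L_2(\mu)$-distance at most $CN^{1/2-1/V}$. The difference is $\langle\zeta,\kappa_\cdot\rangle$ with $|\zeta|\le CN^{1-1/V}$. Apply (a). ∎

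The next lemma is where the individual weights enter. In it, the constants in the conclusion depend on those in the hypotheses.

**Lemma 4.** *Let $\mathcal D\subset\mathcal H$, $k\ge1$, $\tau>0$ and $R\ge R_k$ be given. Assume the following.*

> **(H)** *Whenever $i\ge0$, $1\le N\le Ck$, $h_1,\dots,h_N\in\mathcal D$ and $|a_j|\le1$, there exist signs $\sigma_j$ and functions $h_j'\in\mathcal H$ such that $C(N+k2^{-i})$ bits describe both a set of at most $Ck2^{Ci}$ functions containing all the $h_j'$, and the function $\sum_j\sigma_ja_j(h_j-h_j')$ within $CR4^{-i}$.*

*Then any sum of at most $Ck$ terms $\lambda_jh_j$, with $h_j\in\mathcal D$, $\lambda_j\in\mathbb R$ and $\sum_j\log(1+|\lambda_j|/\tau)\le Ck$, can be described within $C\tau R$ by $Ck$ bits.*

**Proof.** We reduce the sum to zero in stages $i=0,1,\dots$. At stage $i$, call a remaining term *active* if its current coefficient is $\tau2^ia_j$ with $|a_j|\le1$. Let $N_i$ be the number of active terms. Apply (H) to them and add to the sum the function
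$$u_i:=\tau2^i\sum_j\sigma_ja_jh_j .$$
Each active term is thereby doubled or deleted. Reversing all the signs if necessary, we delete at least half of them.

Let $m_i$ terms become active for the first time at stage $i$. Then $N_i\le N_{i-1}/2+m_i$, and so
$$\sum_i(i+1)N_i\le4\sum_i(i+1)m_i\le Ck.\tag{3.8}$$
In particular, the process ends after at most $Ck$ stages, and the original sum equals $-\sum_iu_i$.

To describe $u_i$, write $N_i$ in unary. If $N_i>0$, give the objects in (H), and then the multiset $\{h_j'\}$. Finally describe $\sum_j\sigma_ja_jh_j'$ by Lemma 3(b) with $b=4^i(1\vee k/N_i)^{1/V}$, for which $R_{N_i}/b\le CR_k4^{-i}$. This describes $u_i$ within $C\tau R2^{-i}$ at a cost of at most
$$C\Big(N_i\big(i+1+\log_+(k/N_i)\big)+k2^{-i}\Big)\le C\big((i+1)N_i+k2^{-i}\big)$$
bits. Here we used $\log_+(k/N)\le i+k2^{-i}/N$. Sum over $i$, using (3.8). ∎

For $V<2$, condition (H) will follow from a factorization through a Euclidean space.

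**Lemma 5.** *Let $V<2$ and $M\ge1$. There are a map $\pi:\mathcal H\to\mathcal H$ with at most $M$ values and Euclidean vectors $\xi_h,\kappa_x$ such that*
$$h(x)-\pi h(x)=\langle\xi_h,\kappa_x\rangle,\qquad|\xi_h|\le CM^{1/2-1/V},\quad|\kappa_x|\le1.$$

**Proof.** Choose $I$ with $|\mathcal H|\le M2^I$ and put $\mathcal D_I:=\mathcal H$. Given $\mathcal D_{i+1}$ of size at most $M2^{i+1}$, apply (3.1) with the Kiefer–Wolfowitz measure of its span. This gives a map $\pi_i$ onto a set $\mathcal D_i\subset\mathcal D_{i+1}$ of size at most $M2^i$. Moreover $h(x)-\pi_ih(x)=\langle\xi^i_h,\kappa_x^i\rangle$, where $|\kappa^i_x|\le1$ and $|\xi_h^i|\le r_i:=C(M2^i)^{1/2-1/V}$.

Let $\pi$ be the composition of the $\pi_i$. Since $V<2$, we have $r:=\sum_ir_i\le CM^{1/2-1/V}$. Take orthogonal direct sums along the chain from $h$ to $\pi h$, multiplying $\kappa^i$ by $\sqrt{r_i/r}$ and $\xi^i$ by $\sqrt{r/r_i}$. ∎

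For $V>2$ we use instead maps $\pi$ whose error is small at every point on average over $h$. In the next three lemmas, $\mathcal D\subset\mathcal H$, $|\mathcal D|\le e^\ell$, $|\mathcal X|\le e^\Lambda$ and $1\le\ell\le\Lambda$. We put
$$v_M:=M^{-2/V}+\Lambda/M,\qquad\gamma:=1/(V+3).$$
The first lemma adapts the reweighting construction of partitions with low crossing number [5, 19]. For its use in discrepancy theory, see [20].

**Lemma 6.** *Let $V>2$. For every probability measure $\nu$ on $\mathcal D$ and every integer $M\ge1$, there is a map $\pi:\mathcal D\to\mathcal D$ with at most $2M$ values such that*
$$\max_x\int(h(x)-\pi h(x))^2\,\nu(dh)\le Cv_M.$$

**Proof.** Let $\pi$ fix the atoms of mass at least $1/M$. Remove the other atoms in groups, as follows. Let $m_i/M$ be the mass remaining before step $i$. If $m_i<1$, map all remaining functions to one function and stop; they contribute at most $4/M$.

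Otherwise apply (3.1) to the remaining functions, with at most $m_i$ values and with the measure $\mu_i(x)\propto\exp(e_1(x)+\dots+e_{i-1}(x))$. Some fiber, with image $g_i$, has mass at least $1/M$. Remove a subset $B_i$ of this fiber with mass in $[1/M,2/M]$, map it to $g_i$, and put
$$e_i(x):=\frac M8\int_{B_i}(h(x)-g_i(x))^2\,\nu(dh)\in[0,1].$$
Then $\mu_ie_i\le Cm_i^{-2/V}$. The numbers $m_i\in[1,M]$ decrease by at least $1$ at each step, so $\sum_i\mu_ie_i\le CM^{1-2/V}$. Since $e^y\le1+2y$ on $[0,1]$,
$$\sum_x\exp\Big(\sum_ie_i(x)\Big)\le|\mathcal X|\prod_i(1+2\mu_ie_i)\le\exp(\Lambda+CM^{1-2/V}).$$
This proves the bound. The map has at most $M+1$ values. ∎

The second lemma uses the minimax argument of Moran and Yehudayoff [21].

**Lemma 7.** *For $\eta\in(0,1]$ there is a set $\mathcal X_0\subset\mathcal X$ with $\log|\mathcal X_0|\le C\eta^{-(V+2)}\ell$ and the following property. For every $x\in\mathcal X$, some probability measure $\mu_x$ on $\mathcal X_0$ satisfies $|h(x)-\mu_xh|\le\eta$ for all $h\in\mathcal D$.*

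**Proof.** Take $h_1,\dots,h_m\in\mathcal D$ and independent random signs $\sigma_i$. Let $\mu$ be the law of a point at which $|\sum_i\sigma_ih_i|$ is largest. Apply (3.1) with this $\mu$ and $M=m^{V/(V+2)}$. Grouping the indices by the value of $\pi h_i$, we get
$$\mathbb E\Big\|\sum_i\sigma_ih_i\Big\|_\infty\le\sum_i\mu|h_i-\pi h_i|+\sqrt{mM}\le Cm^{1-1/(V+2)}.$$
By symmetrization, every $g\in\mathrm{conv}(\mathcal D)$ is therefore at sup-distance at most $\eta/2$ from an average of $m=\lceil C\eta^{-(V+2)}\rceil$ elements of $\pm\mathcal D$.

Let $\mathcal X_0$ contain one point of maximum of each of these at most $(2|\mathcal D|)^m$ averages. Then $g(x)\le\max_{\mathcal X_0}g+\eta$ for all $x$ and all $g\in\mathrm{conv}(\mathcal D)$. The minimax theorem gives $\mu_x$ with $g(x)-\mu_xg\le\eta$ for all such $g$. ∎

The map of Lemma 6 depends on $\nu$ and may be expensive to describe. The third lemma replaces it by a cheap one. The relative entropy argument is the standard one for multiplicative weights; compare [10].

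**Lemma 8.** *Let $V>2$. Let $\mathcal D$, an integer $M\ge1$, $q\in\{1,2\}$, $\beta\ge1$ and $B>0$ be given. For every probability measure $\omega$ on $\mathcal D$, there is a map $\pi:\mathcal D\to\mathcal D$ with at most $2M$ values, costing $C(1+B)$ bits, such that*
$$\max_x\int|h(x)-\pi h(x)|^q\,\omega(dh)\le C\Big[e^\beta v_M^{q/2}+\frac{\ell\Lambda}{\beta B}\Big(\frac\ell\Lambda\Big)^\gamma\Big].$$

**Proof.** Take $\mathcal X_0$ from Lemma 7 with $\eta=(\ell/\Lambda)^\gamma$, so that $\log|\mathcal X_0|\le C\eta\Lambda$. For each $\nu$, fix a map $\pi$ as in Lemma 6 and write $r_x(h):=|h(x)-\pi h(x)|$. Associate with $\nu$ two kinds of *tests* $\varphi:\mathcal D\to[0,1]$:

- $\varphi=(1\wedge r_x/(4\eta))^q$ for $x\in\mathcal X$, with price $c(\varphi)=\Lambda$;
- $\varphi=(r_x/2)^q$ for $x\in\mathcal X_0$, with price $c(\varphi)=\eta\Lambda$.

The prices are at least $1$, and naming a test costs $Cc(\varphi)$ bits.

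Start with the uniform measure $\nu$. As long as some test satisfies
$$\omega\varphi>e^\beta\nu\varphi+\frac{c(\varphi)\ell}{\beta B},\tag{3.9}$$
name it and replace $\nu$ by the probability measure proportional to $e^{\beta\varphi}\nu$. The relative entropy $\mathrm{KL}(\omega\|\nu)$ is initially at most $\ell$. Each step decreases it by
$$\beta\,\omega\varphi-\log\nu e^{\beta\varphi}\ge\beta\,\omega\varphi-e^\beta\nu\varphi\ge c(\varphi)\ell/B.$$
So the process stops with total price at most $B$. The final $\nu$, and hence its map $\pi$, costs $C(1+B)$ bits.

By Lemma 7, $r_x\le2\eta+\int r_y\,\mu_x(dy)$. Therefore
$$r_x^q\le(r_x\wedge4\eta)^q+2^q\int r_y^q\,\mu_x(dy).$$
Integrate with respect to $\omega$. Now (3.9) fails for every test, $\nu r_y^q\le Cv_M^{q/2}$ for all $y$, and $\eta^q\le\eta$. The bound follows. ∎

**Proof of Theorem 2.** Let $p:=2L$ and $k:=\lceil CG\rceil\ge G$. By Lemma 1(a), we can choose $C$ so that $k\ge k_*$ for all $f\in\mathcal F(\delta,L,G)$. Since $R_k\le\sqrt2\,k\rho(k)$, Lemma 1(b) gives
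$$\sum_j\log(1+\lambda_jR_k/\delta)\le Ck.\tag{3.10}$$
We must describe an approximation of $f$ by $Ck$ bits. Write $s:=s(\lambda;\delta)\ge1$, and note that $R_k\ge1$ when $V\ge2$.

*Step 1. Reducing the number of terms.* We use Maurey's sampling method [23]. Suppose that a sum with nonnegative weights satisfies $\sum_j\log(1+\lambda_j/\tau)\le Ck$. Its terms with $\lambda_j\le\tau$ add up to $m\int h\,\nu(dh)$, where $m\le Ck\tau$ and $\nu$ is a probability measure. Let $\pi$ have at most $2k$ values, and draw $g_1,\dots,g_k$ independently from $\nu$. Then
$$m\int h\,d\nu=m\int\pi h\,d\nu+\frac mk\sum_i(g_i-\pi g_i)+z,$$
where
$$z:=m\Big[\int(h-\pi h)\,d\nu-\frac1k\sum_i(g_i-\pi g_i)\Big].$$
Apart from $z$, the right side has at most $4k$ terms, of total absolute weight at most $3m$. Together with the terms with $\lambda_j>\tau$, they form a sum of the kind allowed in Lemma 4. It will remain to deal with $z$ and to check (H).

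*Step 2. The case $V<2$.* Take $\mathcal D=\mathcal H$, $R=R_k$ and $\tau=\delta/R$. In Step 1, use the map of Lemma 5 with $M=k$. For some choice of the $g_i$ we have $z=\langle\zeta,\kappa_\cdot\rangle$ with $|\zeta|\le Cmk^{-1/V}\le C\tau k^{1-1/V}$. By Lemma 3(a), $Ck$ bits describe $z$ within $C\tau R=C\delta$.

To check (H), use Lemma 5 with $M=k\,4^{i/(1/V-1/2)}$ and put $h_j'=\pi h_j$. Choose signs such that $|\sum_j\sigma_ja_j\xi_{h_j}|\le C\sqrt N M^{1/2-1/V}$. By Lemma 3(a), $CN$ bits describe the corresponding function within $CM^{1/2-1/V}\sqrt{p\wedge N}\le CR4^{-i}$. Lemma 4 completes this case.

*Step 3. The case $V=2$.* The terms with $\lambda_j\le\delta$ add up to an element of $(G\delta/L)\,\mathrm{conv}(\mathcal H)$. There are at most $s\le G/L$ other terms. For them, (3.10) gives $\sum\log(1+\lambda_je^L/\delta)\le Ls+Ck\le Ck$.

Apply Lemma 4 to these terms, now with $p=2$, $R=\sqrt2$ and $\tau=\delta e^{-L}$. To check (H), use (3.1) with $\mu=Q$ and $M=k16^i$. Some signs give
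$$\Big\|\sum_j\sigma_ja_j(h_j-\pi h_j)\Big\|_{L_2(Q)}\le C\sqrt{N/M}\le C4^{-i}.$$
This proves (ii).

*Step 4. The case $V>2$: the large weights.* Let $\Lambda:=C(L+\log G)$. Choose $C$ so large that $\Lambda\ge p\vee\log|\mathcal X|$ and that, by (3.7), $\mathcal H$ has a sup-norm $1/k$-net $\mathcal D_0$ of size at most $e^\Lambda$. We claim that
$$s\Lambda\le Ck.\tag{3.11}$$
Indeed, $s\le j-1+\Delta_j/\delta$, so $\Delta_j\ge\delta s/2$ for $j\le s/2$. Hence $D\ge\lfloor s/2\rfloor\log(s^{1-1/\alpha}/2)$. Since $\alpha>1$ and $s\le G$, this gives $s\log s\le CG$. Adding $s\log(G/s)\le G$ and $sL\le G$ proves (3.11).

At most $s\le G$ terms have $\lambda_j>\delta$. For each of them, describe the integer $n_j=\lceil G\lambda_j/\delta\rceil$ and a function at sup-distance at most $1/n_j$ from $h_j$. This determines $\lambda_jh_j$ up to an error $2\delta/G$ and costs $C(\Lambda+\log(\lambda_j/\delta))$ bits. The total error is at most $2\delta$. By (3.10) and (3.11), the total cost is at most $Ck$.

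From now on we consider only the terms with $\lambda_j\le\delta$. Their total weight is at most $s\delta\le C\delta k/\Lambda$.

*Step 5. Shrinking the base class.* First replace each $h_j$ by a nearest element of $\mathcal D_0$. Put $\ell_i:=2^{-i}\Lambda$. Suppose that the current functions lie in a described set $\mathcal D_i$ of size at most $e^{\ell_i}$, and that $\ell_i\ge8V\log(ek)$. Let $\omega$ be their distribution under the normalized weights. Apply Lemma 8 with
$$q=1,\qquad M=\lfloor e^{\ell_i/2}/2\rfloor,\qquad\beta=\ell_i/(8V),\qquad B=k2^{-\gamma i/2}.$$
Replace each function by its image under $\pi$, and let $\mathcal D_{i+1}$ be the range of $\pi$. Then $|\mathcal D_{i+1}|\le e^{\ell_{i+1}}$.

Since $\Lambda\le Ck$, we have $v_M\le Ce^{-\ell_i/(2V)}$. So the bound in Lemma 8 is at most
$$C\big[e^{-\ell_i/(8V)}+(\Lambda/k)2^{-\gamma i/2}\big].$$
These bounds, together with the initial error $1/k$, add up to at most $C\Lambda/k$. All the replacements therefore change the sum by at most $C\delta$ in the sup-norm, and they cost $Ck$ bits in total. The weights are unchanged. At the end, all the functions lie in a described set $\mathcal D$ with $|\mathcal D|\le e^\ell$, where $1\le\ell\le\Lambda\wedge8V\log(ek)$.

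*Step 6. Conclusion for $V>2$.* Take $R:=R_k+\Lambda$ and $\tau:=\delta/R$. By (3.10) and (3.11), the remaining weights satisfy $\sum\log(1+\lambda_j/\tau)\le Ck+s\Lambda\le Ck$. Since $p\le2k$ and $p\le\Lambda$,
$$\sqrt{pkv_k}+p\le CR.$$
In Step 1, use the map of Lemma 6 for $\nu$, with $M=k$. This map need not be described. Bernstein's inequality at each $x$ and Fubini's theorem give a choice of the $g_i$ with
$$\|z\|_{L_p(Q)}\le C\tau(\sqrt{pkv_k}+p)\le C\delta.$$
So $z$ can be dropped.

It remains to check (H). Put $c_0:=\gamma(1-2/V)/2$. As $\ell\le C\log(ek)$,
$$\frac{\ell\Lambda}k\Big(\frac\ell\Lambda\Big)^\gamma=\ell^{1+\gamma}\Big(\frac\Lambda k\Big)^{1-\gamma}(k^{-2/V})^\gamma k^{-2c_0}\le Cv_kk^{-c_0}.\tag{3.12}$$
If $32^i>k^{c_0}$, then $|\mathcal D|\le C2^{Ci}$ and we take $h_j'=h_j$. Otherwise apply Lemma 8 to the empirical distribution of $h_1,\dots,h_N$, with
$$q=2,\qquad\beta=1,\qquad B=k2^{-i},\qquad M=\lceil k4^{Vi}\rceil,$$
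and put $h_j'=\pi h_j$. We have $v_M\le v_k16^{-i}$. Together with (3.12), this gives $\sum_j(h_j(x)-h_j'(x))^2\le Ckv_k16^{-i}$ for all $x$. By Khinchin's inequality, some signs satisfy
$$\Big\|\sum_j\sigma_ja_j(h_j-h_j')\Big\|_{L_p(Q)}\le C\sqrt{pkv_k}\,4^{-i}\le CR4^{-i}.$$
Thus (H) holds, and Lemma 4 completes the proof. ∎

## 4. Some classification problems in which the bound is attained

As in [9], the classifier will err on points that the sample misses. Here it must also have prescribed weights, and the base class must satisfy (1.1). We call a set of $\lceil e^{\ell/32}\rceil$ points a *group of order $\ell$*.

**Lemma 9.** *There are numerical constants $J\ge2$ and $c_1>0$ with the following property. Let $r,\ell\ge1$ be integers, let $\Omega$ be a disjoint union of $r$ groups of order $\ell$, and put $\theta:=c_1\ell\sqrt r$. There are families $\Phi_1,\dots,\Phi_{r\ell}$, each of at most $J$ functions $\Omega\to[-1,1]$, such that the following holds. Whenever at most one point is marked in each group, one can choose $\varphi_j\in\Phi_j$ with $\sum_j\varphi_j\le-3\theta$ at the marked points and $\sum_j\varphi_j\ge-\theta$ elsewhere.*

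**Proof.** We start with a standard argument of Kashin type. Let $U$ be an $r\times256r$ matrix of independent random signs. For a unit vector $y$, Khinchin's inequality gives $\mathbb E\|U^Ty\|_1\ge256r/\sqrt2$. By symmetrization and contraction,
$$\mathbb E\sup_{|y|=1}\big|\|U^Ty\|_1-\mathbb E\|U^Ty\|_1\big|\le64r.$$
So we can fix $U$ with $\|U^Ty\|_1\ge r|y|\ge\sqrt r\|y\|_1$ for all $y$. By duality, $U[-1,1]^{256r}\supset\sqrt r\,[-1,1]^r$.

We next use Spencer's theorem in its rounding form [25, 18]. It states that for an $m\times m$ matrix $U'$ with entries in $[-1,1]$ and any $a\in[0,1]^m$, there is $a'\in\{0,1\}^m$ with $\|U'(a-a')\|_\infty=O(\sqrt m)$. Hence there is a grid in $[-1,1]$, of size bounded by a numerical constant, such that every point of $\sqrt r[-1,1]^r$ is at sup-distance at most $\sqrt r/20$ from some $Ua$ with the coordinates of $a$ in the grid.

By Hoeffding's inequality and greedy selection, there are $\lceil e^{\ell/32}\rceil$ vectors $z\in\{-1,1\}^\ell$ with pairwise inner products at most $\ell/4$. Label the points of the $i$th group by the pairs $(i,z)$. Let $z^i$ be the vector of its marked point, or $0$ if there is none. For each $q\le\ell$, choose a grid vector $a^q$ with $|(Ua^q)_i+\sqrt r z^i_q|\le\sqrt r/20$ for all $i$. The function
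$$F(i,z):=\sum_{q\le\ell}z_q(Ua^q)_i$$
is at most $-0.95\,\ell\sqrt r$ at the marked points and at least $-0.3\,\ell\sqrt r$ elsewhere.

Split the columns of $U$ into $r$ blocks of $256$. Then $F/256$ is a sum of $r\ell$ functions bounded by $1$, one for each $q$ and each block. Each of them is determined by $256$ grid values. Take $c_1=0.3/256$. ∎

**Proof of Theorem 3.** Let $\varepsilon:=\varepsilon_n(\lambda;\delta)$ and $L:=\log(e/\varepsilon)$, so that $\Gamma(\lambda;\delta,L)\ge n\varepsilon$. We shall construct disjoint groups of orders at most $L$, and a class $\Psi\ni0$ of functions on their union that are bounded by $1/2$ and satisfy (1.1). They will have the following property.

> **(M)** Whenever at most one point is marked in each group, some sum $\sum_j\lambda_j\psi_j$ with $\psi_j\in\Psi$ is at most $-3\delta$ at the marked points and at least $-\delta$ elsewhere.

Let $W$ be the sum of the orders of the groups. Steps 1 and 2 achieve $W\ge cD(\lambda;\delta,L)$. For $V\ge2$, Step 3 achieves $W\ge cLs(\lambda;\delta)$.

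Both constructions combine the weights into *bundles*. Given $u\in(0,1)$, let each weight $\lambda_j\ge u$ form its own bundle. Pack the smaller weights greedily into bundles of total weight in $[u,2u)$, leaving at most $u$ unused. The number of bundles is at least $1$ and at least $(s(\lambda;u)-1)/2$, so it is at least $s(\lambda;u)/3$. All the weights in a bundle will receive the same function. Unused weights receive $0$.

*Step 1. The first construction.* Let $\delta_1:=A\delta$, where $A\ge6$ is a large constant, and take $\delta_0<1/A$. Let $k_*\ge2$ and $\tau=\tau_{k_*}$ be as in Lemma 1 for the margin $\delta_1$. Put $u:=2^{-1/\alpha}\tau$. By (3.3), $\Delta_{k_*-1}>k_*u$. Hence $u<1$ and $s(\lambda;u)\ge k_*-1\ge k_*/2$.

Keep the $k:=\lceil k_*/6\rceil$ heaviest bundles, of weights $w_1\ge\dots\ge w_k$. Then $w_j\ge u\vee\lambda_j$. Put
$$T:=2J^{1/V},\qquad b_j:=\lfloor\log_T(w_j/u)\rfloor,\qquad m_b:=\#\{j\le k:b_j\ge b\},\quad b\ge0.$$
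By Lemma 1(c) and (a),
$$\sum_bm_b=\sum_{j\le k}(b_j+1)\ge cD(\lambda;\delta_1,L)\ge cD(\lambda;\delta,L).$$
Call $b$ *good* if $m_b\ge k2^{-b}$. The value $b=0$ is good, and the values that are not good contribute at most $k=m_0$. So the good values carry at least half of the sum.

For each good $b$, apply Lemma 9 with $\ell_b:=\lfloor L\wedge m_b\rfloor$ and $r_b:=\lfloor m_b/\ell_b\rfloor$. This gives disjoint sets $\Omega_b$, families $\Phi_{b,j}$ and numbers $\theta_b$. Since $m_b/2\le r_b\ell_b\le m_b$, we have $W\ge cD(\lambda;\delta,L)$.

For $j\le k$, let $\Psi_j$ consist of the functions that coincide with a member of $\frac{\delta}{w_j\theta_b}\Phi_{b,j}$ on each $\Omega_b$ with $j\le r_b\ell_b$, and vanish elsewhere. Let $\Psi:=\{0\}\cup\bigcup_j\Psi_j$. Giving the $j$th bundle a suitable function from $\Psi_j$, we obtain (M) from Lemma 9.

*Step 2. The covering condition.* Only values $b\le b_j$ occur in $\Psi_j$, so $|\Psi_j|\le J^{b_j+1}$. For good $b$,
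$$\theta_b\ge c\sqrt{m_b(L\wedge m_b)}\ge c2^{-b}\sqrt{k_*(L\wedge k_*)}=c2^{-b}k_*^{1/V}\delta_1/\tau,$$
with $c$ independent of $A$. Since $w_j\ge uT^{b_j}$, every $\psi\in\Psi_j$ satisfies
$$\|\psi\|_\infty\le\frac CA\Big(\frac2T\Big)^{b_j}k_*^{-1/V}\le\frac12(kJ^{b_j})^{-1/V},$$
provided that $A$ is large enough. If $\Psi_j$ contains a function of sup-norm greater than $v$, then $J^{b_j}\le v^{-V}/k$, and so $|\Psi_j|\le Jv^{-V}/k$. Thus at most $Jv^{-V}$ functions in $\Psi$ have sup-norm greater than $v$. This gives (1.1) with $K=J+1$.

*Step 3. The second construction.* Let $V\ge2$, and form bundles with $u=6\delta$. There are at least $s(\lambda;\delta)/18$ of them. Give a bundle of weight $w$ its own group of order $\lfloor L\rfloor$, and the functions $-(3\delta/w)I_{\{x\}}$ for $x$ in that group. Let $\Psi$ consist of all these functions and $0$. Then (M) holds, and $W\ge cLs(\lambda;\delta)$. For any $\mu$ and $v\le1$, at most $v^{-2}\le v^{-V}$ functions in $\Psi$ have $L_2(\mu)$-norm greater than $v$. So (1.1) holds.

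*Step 4. The distribution.* If $V\ge2$, choose the construction with the larger $W$. In all cases $W\ge c\,\Gamma(\lambda;\delta,L)\ge cn\varepsilon$. Give each point in a group of order $\ell$ the mass $c_2\varepsilon\ell/W$. For small $c_2$ the total mass is at most
$$c_2\varepsilon\lceil e^{L/32}\rceil\le2ec_2\le1/2.$$
Put the remaining mass on one extra point, at which all $\psi\in\Psi$ vanish. Let $\mathcal H:=\{3\delta+\psi:\psi\in\Psi\}$. Its functions take values in $[-1,1]$, and it satisfies (1.1).

A point in a group of order $\ell$ has mass at most $a\ell/n$, where $a=Cc_2$. It is therefore sampled with probability at most $1-e^{-2a\ell}$. Multinomial counts are negatively associated [8], so the probability that all the points of the group are sampled is at most the product of their individual probabilities. This product is at most
$$(1-e^{-2a\ell})^{\lceil e^{\ell/32}\rceil}\le\min\big\{2a\ell,\ \exp(-e^{(1/32-2a)\ell})\big\}\le\tfrac14$$
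for all $\ell\ge1$, if $c_2$ is small enough.

Mark one unsampled point in every group that has one. One point from every group would have total mass $c_2\varepsilon$. By Markov's inequality, with probability at least $1/2$ the marked points have mass at least $c_2\varepsilon/2$. By (M), some $f=\sum_j\lambda_j(3\delta+\psi_j)$ is nonpositive at the marked points and at least $2\delta$ everywhere else. Hence $P_n\{f\le\delta\}=0$ and $P\{f\le0\}\ge c_2\varepsilon/2$. ∎
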